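# Inference for Norm Constrained Kernel Estimators When the Target Is on the Boundary of an Infinite Dimensional Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex loss is minimized over a ball in a reproducing kernel Hilbert space (RKHS), and the unconstrained population minimizer lies on the boundary of the ball. In finite dimensions, the limit distribution always exists and is the projection of a Gaussian vector on a half space. It is shown that this is never the limit in infinite dimensions. Either the root-$n$ scaled linear functionals of the estimator have no limit distribution, or the limit is the same Gaussian process as at an interior point, up to a deterministic shift. A single spectral ratio gives necessary and sufficient conditions for root-$n$ consistency and for the existence of a limit, and it determines the shift. Smoother targets can lead to slower rates, and the worst exponent over bounded kernels is $1/3$. The characterization holds for any bounded kernel, without eigenvalue decay conditions, and allows for dependent observations.

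## 1 Introduction

Imagine that you regress a response $Y$ on a covariate $X$ that is uniform on $[0,1]$, with independent Gaussian errors of variance $\sigma^2$. You know that the regression function $\mu_0$ starts at zero, and you have a bound on its energy. You compute the least squares estimator $\mu_n$ subject to
$$\mu(0)=0,\qquad \int_0^1\mu'(x)^2dx\le B^2. \tag{1}$$
You then want a confidence interval for a weighted average $\int\mu_0h$. If $\mu_0$ satisfies the inequality strictly, $\sqrt n\int(\mu_n-\mu_0)h$ is asymptotically $N(0,\sigma^2\int h^2)$. What happens if your bound is sharp?

Parametric theory suggests a root-$n$ rate and a limit involving a censored normal variable. The actual answer depends on $\mu_0$. For the straight line $\mu_0(x)=Bx$,
$$\sqrt n\int(\mu_n-\mu_0)h\to N\Big(-\frac{\sigma h(1)}{\sqrt6},\ \sigma^2\int h^2\Big) \tag{2}$$
in distribution. If $\mu_0$ is proportional to $\sin(\pi x/2)$, the error is dominated by a bias of order $n^{-2/5}$. If (1) is replaced by a ball for the Gaussian kernel, and $X$ is Gaussian, the rate is root-$n$. However, the distribution can then oscillate with $\ln n$ and never converge.

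This paper determines which case occurs, for every bounded kernel and every target on the boundary. The main finding is that in infinite dimensions **a limit distribution, if there is one, must be Gaussian**. In finite dimensions the limit always exists and is never Gaussian.

The setting is that of Sancetta (2016), who bases estimation and testing on the constrained estimator. That paper derives distributional results for interior targets, and refers to Geyer (1994) for boundary points of finite dimensional balls. The boundary of an infinite dimensional ball is not treated.

### 1.1 Relation to the Literature

The tangent cone description of boundary asymptotics goes back to Chernoff (1954). General finite dimensional versions are in Geyer (1994), Andrews (1999), Shapiro (2000) and Brunel (2025). It extends to the projection of a root-$n$ consistent estimator on a convex subset of a Hilbert space (Fang and Santos, 2019). That extension does not apply here. The Hessian is compact, and there is no root-$n$ consistent unconstrained estimator to project.

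For maximum likelihood over Sobolev balls, Nickl (2007) and Gach and Pötscher (2011) prove Gaussian limits for linear functionals when the target is an interior point. The insight that a binding constraint can be negligible at the root-$n$ scale is due to Nickl, and Point 1 of Theorem 1 below is its RKHS counterpart. Hable (2012) obtains Gaussian limits for kernel estimators whose penalty has a positive limit.

Other work concerns $L_2$ risk. Page and Grünewälder (2019) give upper bounds for least squares over RKHS balls. In the Gaussian sequence model, Wei, Fang and Wainwright (2020), building on Chatterjee (2014), show that the rate varies with the position of the target in an ellipse. Shang (2026) finds the risk up to constants at individual targets, by replacing the Lagrange multiplier with a deterministic penalty that matches the constraint in expectation. Equation (7) below is a balance of the same kind. These papers do not study limit distributions of linear functionals. For that purpose the multiplier is needed with its exact constant, and in the hardest case it remains random.

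To the best of our knowledge, Theorems 2 and 3 are new even for the square error loss with independent Gaussian errors.

### 1.2 Outline

Section 2 defines the problem and the spectral ratio. Section 3 states the conditions and results, followed by examples. Section 4 discusses the conditions and the consequences for inference. All proofs are in the Appendix.

## 2 The Inference Problem

The observations $Z_i=(Y_i,X_i)$ have common law $P$ and empirical measure $P_n$. We write $Pf=\int f\,dP$, and $|\cdot|_p$ is the $L_p(P)$ norm. Let $\mathcal H$ be a RKHS with kernel $C$, inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and feature map $\Phi(x)=C(\cdot,x)$. Additive kernels are a special case. The closed ball of radius $B>0$ is $\mathcal H(B)$.

For a loss $L(z,t)$, put $\ell_\mu(z)=L(z,\mu(x))$. The $k$th derivative in $t$, evaluated at $\mu(x)$, is $\partial^k\ell_\mu$. The symbols $\lesssim$ and $\asymp$ denote one and two sided bounds up to constants.

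### 2.1 The Estimation Problem

The estimator $\mu_n$ is any measurable minimizer of $P_n\ell_\mu$ over $\mathcal H(B)$. Its Lagrange multiplier $\hat\rho_n\ge0$ satisfies
$$P_n\partial\ell_{\mu_n}\Phi+\hat\rho_n\mu_n=0,\qquad \hat\rho_n(\|\mu_n\|-B)=0. \tag{3}$$
Put $\hat s_n=\sqrt n\hat\rho_n$. For $\rho>0$, the penalized estimator $\mu_{n,\rho}$ minimizes $P_n\ell_\mu+\frac\rho2\|\mu\|^2$ over $\mathcal H$.

The target $\mu_0\in\mathcal H(B)$ solves $P\partial\ell_{\mu_0}\Phi=0$. Define
$$\psi=-\partial\ell_{\mu_0}\Phi,\qquad \xi_n=\sqrt nP_n\psi,\qquad \Sigma=P\,\psi\otimes\psi,\qquad T=P\,\partial^2\ell_{\mu_0}\Phi\otimes\Phi .$$
Let $G$ be a centered Gaussian element of $\mathcal H$ with covariance $\Sigma$. The object of interest is $U_n=\sqrt nT(\mu_n-\mu_0)$, that is,
$$\langle U_n,h\rangle=\sqrt nP\partial^2\ell_{\mu_0}(\mu_n-\mu_0)h,\qquad h\in\mathcal H .$$
This is the process in Theorem 2 of Sancetta (2016). For the loss $(y-t)^2/2$ it equals $\sqrt nP(\mu_n-\mu_0)h$. Convergence in $\mathcal H$ is the same as weak convergence of the process uniformly over $h\in\mathcal H(1)$.

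### 2.2 Additional Notation

Let $t_1\ge t_2\ge\dots>0$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_j\in\mathcal H$. Put
$$\theta_j=\langle\mu_0,e_j\rangle,\qquad \sigma_j^2=\langle\Sigma e_j,e_j\rangle/t_j,\qquad R_\rho=(T+\rho)^{-1}.$$
For $\rho>0$ define
$$M(\rho)=\sum_j\frac{\sigma_j^2\rho t_j}{(t_j+\rho)^2},\qquad D(\rho)=\sum_j\theta_j^2\frac{2t_j+\rho}{(t_j+\rho)^2},\qquad \kappa(\rho)=\frac{M(\rho)}{D(\rho)}, \tag{4}$$
where the ratio is used only when $\mu_0\ne0$. Equivalently,
$$M(\rho)=\rho\,\mathbb E\|R_\rho G\|^2,\qquad \rho D(\rho)=\|\mu_0\|^2-\|TR_\rho\mu_0\|^2. \tag{5}$$
As $\rho\downarrow0$, $D(\rho)$ increases to $2a$, where
$$a=\sum_j\theta_j^2/t_j\in[0,\infty]. \tag{6}$$

### 2.3 Motivation

This subsection is heuristic. Suppose that $\|\mu_0\|=B$. The natural geometry for the loss is given by the norm $\langle Th,h\rangle^{1/2}$. The functional $h\mapsto\langle\mu_0,h\rangle$ is continuous for this norm exactly when $a<\infty$. Hence, the closed tangent cone of the ball is a half space when $a<\infty$, and the whole space when $a=\infty$. Chernoff's argument predicts a projected Gaussian limit in the first case and the limit $G$ in the second.

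That argument ignores the contribution of noise to the norm of the estimator. By (5), a penalty $\rho$ reduces the squared norm of the signal by $\rho D(\rho)$, while noise adds about $M(\rho)/(n\rho)$. The two effects cancel when
$$n\rho^2=\kappa(\rho). \tag{7}$$
Roughly, $M(\rho)$ counts the eigenvalues of the same order as $\rho$. In finite dimensions it vanishes as $\rho\to0$. In infinite dimensions it cannot, because $\rho$ keeps passing through eigenvalues.

## 3 Asymptotic Analysis

### 3.1 Conditions

Fix $\bar B\ge B$.

**Condition 1.** The space $\mathcal H\neq\{0\}$ is separable, and $C$ is measurable with $\sup_xC(x,x)\le1$. Moreover, $Ph^2>0$ for every nonzero $h\in\mathcal H$.

**Condition 2.** On $[-\bar B,\bar B]$, the function $L(z,\cdot)$ is twice differentiable. Uniformly in $z$, its second derivative is Lipschitz and bounded away from zero and infinity.

We extend $L$ beyond this interval by holding its second derivative constant. This does not affect $\mu_n$, and $\mu_{n,\rho}$ is defined using the extension.

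**Condition 3.** The sequence $(Z_i)$ is stationary, and $\psi(Z_i)$ is a martingale difference for its natural filtration. For some $p>2$, $P|\partial\ell_{\mu_0}|^{2p}<\infty$ and the beta mixing coefficients satisfy $\sum_k\beta(k)^{1-2/p}<\infty$. The function $\mathbb E[(\partial\ell_{\mu_0}(Z))^2\mid X]$ is bounded away from zero and infinity.

These conditions are in force throughout. They imply that $T$ is injective and trace class, and that $\langle\Sigma h,h\rangle\asymp\langle Th,h\rangle\asymp Ph^2$. In particular, $\sigma_j^2\asymp1$.

### 3.2 Basic Results

The first result reduces the problem to the study of the multiplier.

**Theorem 1.** *We have $\xi_n\to G$ in distribution and, in the norm of $\mathcal H$,*
$$U_n=\xi_n-\hat s_n\mu_n+o_p(1). \tag{8}$$

1. *If $\|\mu_0\|<B$, then $\hat s_n=o_p(1)$ and $U_n\to G$ in distribution.*
2. *If $\|\mu_0\|=B$, then $\|\mu_n-\mu_0\|=o_p(1)$, so that $U_n=\xi_n-\hat s_n\mu_0+o_p(1+\hat s_n)$.*

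### 3.3 Targets on the Boundary

The following is the main result.

**Theorem 2.** *Suppose that $\mathcal H$ is infinite dimensional and $\|\mu_0\|=B$.*

1. *If $\limsup_{\rho\to0}\kappa(\rho)<\infty$, then $U_n=O_p(1)$. Otherwise, $\langle U_n,h\rangle$ is unbounded in probability for every $h$ with $\langle\mu_0,h\rangle\ne0$.*
2. *The following are equivalent:*
   - *(i) $U_n$ converges in distribution in $\mathcal H$;*
   - *(ii) $\langle U_n,h\rangle$ converges in distribution for every $h\in\mathcal H$;*
   - *(iii) $\kappa(\rho)\to c^2$ as $\rho\to0$, for some $c\in[0,\infty)$.*

   *In this case, $\hat s_n\to c$ in probability and*
   $$U_n\to G-c\mu_0\quad\text{in distribution.}$$
3. *If $a<\infty$, none of (i)–(iii) holds.*
4. *If $\Sigma=\sigma^2T$, then (i)–(iii) are also equivalent to convergence in distribution of $\langle U_n,h\rangle$ for a single $h$ with $\langle\mu_0,h\rangle\ne0$.*

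Thus the tangent cone prediction fails whenever the cone is a half space. When the cone is the whole space, the prediction is correct if and only if $\kappa(\rho)\to0$. Point 4 covers homoskedastic regression and correctly specified likelihoods.

It remains to describe $U_n$ when $a<\infty$ and the sequence is tight but has no limit. Put $g_r=TR_r^2\mu_0$. When $0<a<\infty$, the variables $\langle G,g_r\rangle$ converge in mean square as $r\to0$. Call the limit $\zeta$. It is centered Gaussian with variance $v^2\in(0,\infty)$.

**Theorem 3.** *Suppose that $\|\mu_0\|=B$ and $a<\infty$, with $\mathcal H$ of any dimension. Let $G'$ be an independent copy of $G$, and define*
$$S_n=\inf\big\{s>0:\ n^{-1/2}\|R_{s/\sqrt n}G'\|^2+2\zeta\le2as\big\}. \tag{9}$$
*Along any subsequence on which $M(n^{-1/2})$ is bounded, $(U_n,\hat s_n)$ and $(G-S_n\mu_0,S_n)$ are tight, and the Prokhorov distance between their laws tends to zero.*

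In finite dimensions the first term in (9) vanishes, and $S_n\to\max\{\zeta,0\}/a$. This is the classical limit. In infinite dimensions that term is an independent weighted sum of chi-squares, generated by the eigenvalues near $n^{-1/2}$. The main step in Theorem 2 is to show that no arrangement of the eigenvalues makes the resulting law converge.

### 3.4 Rates of Convergence

**Corollary 1.** *For any $\mu_0\in\mathcal H(B)$,*
$$\sup_{h\in\mathcal H(1)}\big|P\partial^2\ell_{\mu_0}(\mu_n-\mu_0)h\big|=o_p(n^{-1/3}).$$
*The left hand side is $O_p(n^{-1/2})$ if*
$$\sup_{r>0}\#\{j:t_j\in[r,2r]\}<\infty. \tag{10}$$
*When $\|\mu_0\|=B$ and $a<\infty$, (10) is also necessary for this rate.*

Condition (10) forces at least geometric decay of the eigenvalues. Under polynomial decay there is a threshold in the smoothness of the target. Note that $t_j\theta_j^2$ is the squared $j$th coefficient of $\mu_0$ in the weighted $L_2$ norm.

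**Corollary 2.** *Suppose that $\|\mu_0\|=B$ and $t_j\asymp j^{-2\eta}$ with $\eta>1/2$. In the first three rows below, suppose also that $t_j\theta_j^2\asymp j^{-2\gamma-1}$.*

| Target | Conclusion |
|---|---|
| $\eta<\gamma<2\eta-\frac12$ | $U_n\to G$ in distribution |
| $\gamma=2\eta-\frac12$ | $U_n=O_p(1)$, but $G$ is not its limit |
| $2\eta-\frac12<\gamma<2\eta$ | $\hat\rho_n\asymp n^{-2\eta/(2\gamma+1)}$ |
| $a<\infty$ | $\hat\rho_n\asymp n^{-2\eta/(4\eta+1)}$ |

*In the last two rows, the bounds hold with probability going to one, and*
$$P\partial^2\ell_{\mu_0}(\mu_n-\mu_0)h=-\hat\rho_n\big(\langle\mu_0,h\rangle+o_p(1)\big).$$

Trigonometric series give bounded kernels for every $\eta>1/2$. Letting $\eta\downarrow1/2$ in the last row shows that the exponent $1/3$ in Corollary 1 cannot be increased.

The effect is not confined to targets exactly on the boundary. In finite dimensions, the constraint matters within distance $n^{-1/2}$ of it. Here the affected region is polynomially wider.

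**Corollary 3.** *Suppose that $\mu_0\ne0$, $\kappa(\rho)\to\infty$ and $\rho^{1/(2\eta)}M(\rho)\to m\in(0,\infty)$, where $\eta>1/2$. Use radii $B_n\in[\|\mu_0\|,\bar B]$ such that $B_n\to\|\mu_0\|$ and*
$$n^{(2\eta-1)/(4\eta)}\big(B_n^2-\|\mu_0\|^2\big)\to\delta\in[0,\infty].$$
*Then $\hat s_n\to c=(m/\delta)^{2\eta/(2\eta+1)}\in[0,\infty]$ in probability. If $\delta>0$, then $U_n\to G-c\mu_0$ in distribution.*

### 3.5 Examples

The examples use the loss $(y-t)^2/2$ and i.i.d. observations, with $N(0,\sigma^2)$ errors independent of $X$. Hence $\Sigma=\sigma^2T$.

**Example 1.** The constraint (1) corresponds to $C(x,x')=\min\{x,x'\}$. Here $t_j=\pi^{-2}(j-\frac12)^{-2}$ and $e_j(x)=\sqrt{2t_j}\sin(\pi(j-\frac12)x)$. Riemann sums give
$$\sum_j\frac{t_j}{t_j+\rho}\sim\frac1{2\sqrt\rho},\qquad \sum_j\frac{\rho t_j}{(t_j+\rho)^2}\sim\frac1{4\sqrt\rho}.$$
For $\mu_0(x)=Bx=BC(x,1)$, we have $\theta_j^2=2B^2t_j$. Then $D(\rho)\sim3B^2/(2\sqrt\rho)$ and $\kappa(\rho)\to\sigma^2/(6B^2)$. Since $\langle\mu_0,h\rangle=Bh(1)$, Theorem 2 gives (2) for every $h\in\mathcal H$.

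For $\mu_0=Be_1$ we have $a<\infty$, and Corollary 2 gives the rate $n^{-2/5}$. By Corollary 3, the interior limit is recovered only when the radius exceeds $\|\mu_0\|$ by much more than $n^{-1/4}$.

**Example 2.** Let $C$ be translation invariant on the circle, with $C(x,x)=1$, uniform $X$ and $t_j\sim bj^{-2\eta}$. Take $\mu_0=BC(\cdot,x_0)$. Pairing sines and cosines gives $D(\rho)=B^2\sum_jt_j(2t_j+\rho)/(t_j+\rho)^2$. Since
$$\int_0^\infty\frac{u^{2\eta}du}{(1+u^{2\eta})^2}=\frac1{2\eta}\int_0^\infty\frac{du}{1+u^{2\eta}},$$
we obtain $\kappa(\rho)\to\sigma^2/(B^2(4\eta-1))$. Therefore,
$$\sqrt nP(\mu_n-\mu_0)h\to N\Big(-\frac{\sigma h(x_0)}{\sqrt{4\eta-1}},\ \sigma^2Ph^2\Big).$$
The kernel sections, which generate $\mathcal H$, lie exactly at the threshold.

**Example 3.** For the isotropic Gaussian kernel and standard normal $X$ in $\mathbb R^d$, the eigenvalues are $b\lambda^k$, $k\ge0$, for some $\lambda\in(0,1)$. The multiplicities are $\binom{k+d-1}{d-1}$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence $M(\rho)\asymp\ln^{d-1}(1/\rho)$. Let $\|\mu_0\|=B$.

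If $d=1$, then $U_n$ is always tight. It converges to $G$ when $a=\infty$, and has no limit when $a<\infty$. In the latter case, the first term in (9) is
$$\sigma^2\sum_{k\ge0}\frac{u_kN_k^2}{(u_k+s)^2},\qquad u_k=\sqrt n\,b\lambda^k,$$
with independent standard normal $N_k$. Extending the sum to $k\in\mathbb Z$ changes it by $O_p(n^{-1/2})$, uniformly in $s$. Thus the law of $U_n$ is asymptotically a nonconstant periodic function of $\ln n$.

If $d\ge2$ and $a<\infty$, Lemma 4 gives $\hat s_n\asymp(\ln n)^{(d-1)/2}$, and root-$n$ consistency fails.

## 4 Discussion

### 4.1 Remarks on Conditions

The bound on the kernel is a normalization, and the last part of Condition 1 identifies the norm of the target. The square error, logistic and Poisson losses satisfy Condition 2. The moment and mixing requirements are implied by those used for testing in Sancetta (2016). The martingale condition is stronger than the absence of correlation used there, and the bounds on the conditional second moment are additional. For independent data, the martingale condition is just the first order condition, so that the model can be misspecified.

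As in the classical boundary problem, the population score vanishes at $\mu_0$. A ball that excludes the unconstrained minimizer has a positive population multiplier. That is a different problem, closer to the one in Hable (2012), and it is not considered here.

### 4.2 Remarks on Theorems 1 and 2

By (3), $\sup_{h\in\mathcal H(1)}P_n\partial\ell_{\mu_n}h=B\hat\rho_n$. Theorem 2 of Sancetta (2016) assumes that this quantity is $o_p(n^{-1/2})$, and the discussion following it states that the assumption fails in infinite dimensions. Under our conditions, it holds at every interior point. On the boundary, it holds exactly when $\kappa(\rho)\to0$.

The bound $\hat\rho_n=O_p(n^{-1/2})$ in Theorem 1 of that paper is derived for an interior target. Corollary 2 shows that it does not extend to the closed ball.

The last rate in Corollary 2 is the rate found by Wei, Fang and Wainwright (2020) for the entire $L_2$ error near the tip of a Sobolev ellipse. At such boundary points, a single linear functional has an error of the same order.

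### 4.3 Correction for the Constraint

The user does not need to know which case applies. By (8), $U_n+\hat s_n\mu_n\to G$ in distribution at every point of the ball. The correction is observable, because
$$\hat\rho_n=\frac{(\mathbf e^{T}\mathbf C\mathbf e)^{1/2}}{nB},$$
where $\mathbf C$ is the kernel matrix and $\mathbf e$ has entries $\partial\ell_{\mu_n}(Z_i)$.

In regression with a known covariate law, the corrected estimator of $P\mu_0h$ is
$$P\mu_nh+\hat\rho_n\langle\mu_n,h\rangle=P\mu_nh+P_n(Y-\mu_n)h .$$
This is the familiar one step estimator. Theorems 1 and 2 say exactly when the step can be omitted.

## Appendix: Proofs

Let $T_n=P_n\partial^2\ell_{\mu_0}\Phi\otimes\Phi$, and let $\Pi_k$ be the projection on the span of $e_1,\dots,e_k$. For operators, $\|\cdot\|$ is the operator norm. Every asymptotic lemma below also holds along subsequences, with the same proof.

### A.1 Preliminary Bounds and Gaussian Approximation

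Let $f$ take values in a separable Hilbert space, and write $|f|_p$ for the $L_p$ norm of $\|f\|$. The law of $(Z_0,Z_k)$ differs from $P\otimes P$ by a signed measure of total variation at most $2\beta(k)$. Hölder's inequality gives
$$\big|\mathbb E\langle f(Z_0),f(Z_k)\rangle-\|Pf\|^2\big|\le2\beta(k)^{1-2/p}|f|_p^2 .$$
Summing over $k$,
$$n\,\mathbb E\|(P_n-P)f\|^2\lesssim|f|_p^2. \tag{A.1}$$
For operators we apply this with the Hilbert–Schmidt norm, which dominates the operator norm.

The martingale property gives $\mathbb E\,\xi_n\otimes\xi_n=\Sigma$. Since $\Sigma$ is trace class, $(\xi_n)$ is tight in $\mathcal H$. By Condition 2, for $\Delta,h\in\mathcal H$,
$$P_n\partial\ell_{\mu_0+\Delta}\Phi=-n^{-1/2}\xi_n+T_n\Delta+r_n(\Delta),\qquad |\langle r_n(\Delta),h\rangle|\lesssim P_n\Delta^2|h|. \tag{A.2}$$

The contractions $\rho R_\rho$ converge strongly to zero as $\rho\to0$. By dominated convergence, $\rho D(\rho)\to0$ and $\rho M(\rho)\to0$. Term by term comparison gives $\langle\mu_0,R_\rho\mu_0\rangle\le D(\rho)$ and, for $\lambda\ge1$,
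$$\lambda^{-1}M(\rho)\le M(\lambda\rho)\le\lambda M(\rho),\qquad \lambda^{-1}D(\rho)\le D(\lambda\rho)\le D(\rho). \tag{A.3}$$

We shall use the standard monotonicity of the regularization path (see Gander, 1981, for least squares). For every $\rho>0$,
$$\hat\rho_n\le\rho\iff\|\mu_{n,\rho}\|\le B. \tag{A.4}$$
To verify it, combine the two first order conditions with monotonicity of the gradient of $P_n\ell_\mu$. This gives
$$(\hat\rho_n+\rho)\|\mu_n-\mu_{n,\rho}\|^2\le(\hat\rho_n-\rho)\big(\|\mu_{n,\rho}\|^2-\|\mu_n\|^2\big).$$
If $\hat\rho_n\le\rho$, it follows that $\|\mu_{n,\rho}\|\le\|\mu_n\|\le B$. If $\hat\rho_n>\rho$, then $\|\mu_n\|=B$, and the first order conditions exclude $\mu_n=\mu_{n,\rho}$. Hence $\|\mu_{n,\rho}\|>B$.

The next lemma replaces $\xi_n$ by $G$ in quadratic forms whose norm diverges. The proof uses the familiar device of writing the exponential of a quadratic form as a Gaussian average of complex exponentials.

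**Lemma 1.** *Let $h\in\mathcal H$. Let $A_n$ be deterministic nonnegative operators with $\|A_n\|=O(\sqrt n)$ and $\operatorname{tr}(A_n\Sigma)=O(1)$. Then*
$$\mathbb Ee^{i\langle h,\xi_n\rangle-\frac12\langle A_n\xi_n,\xi_n\rangle}-\mathbb Ee^{i\langle h,G\rangle-\frac12\langle A_nG,G\rangle}\to0 .$$
*In particular, $\xi_n\to G$ in distribution.*

**Proof.** For $b\in\mathcal H$, define
$$d_n(b)=\mathbb Ee^{i\langle b,\xi_n\rangle}-\mathbb Ee^{i\langle b,G\rangle},\qquad \epsilon_n(b)=n^{-1/2}\big|\langle b,\psi\rangle^2\big|_p .$$
First take deterministic $b_n$ with $\langle\Sigma b_n,b_n\rangle$ bounded and $\epsilon_n(b_n)\to0$. The martingale differences $\chi_{ni}=n^{-1/2}\langle b_n,\psi(Z_i)\rangle$ satisfy
$$\mathbb E\max_{i\le n}\chi_{ni}^4\le\epsilon_n(b_n)^2,\qquad \operatorname{Var}\Big(\sum_{i\le n}\chi_{ni}^2\Big)\lesssim\epsilon_n(b_n)^2,$$
where the second bound is (A.1). By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array are asymptotically standard normal if the largest absolute term tends to zero in $L_2$ and the sum of squares tends to one in probability. Apply this along subsequences on which $\langle\Sigma b_n,b_n\rangle$ converges; a zero limit is trivial. It follows that $d_n(b_n)\to0$.

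The sequence was arbitrary. Hence, for any $K<\infty$ and $\delta_n\to0$, we have $d_n\to0$ uniformly on $\{b:\langle\Sigma b,b\rangle\le K,\ \epsilon_n(b)\le\delta_n\}$.

We may assume that $A_n$ has finite rank. Indeed, replacing it with $A_n^{1/2}\Pi_{k_n}A_n^{1/2}$ changes both expectations by at most $1/n$ if $k_n$ is large enough. Now draw $b_n\sim N(h,A_n)$ independently of everything else. By Fubini's theorem, the difference in the lemma is $\mathbb Ed_n(b_n)$. The expectation of $\langle\Sigma b_n,b_n\rangle$ is bounded, and Gaussian moment bounds give
$$\mathbb E\epsilon_n(b_n)^p\lesssim Pf_n^p,\qquad f_n=n^{-1/2}\big(\langle h,\psi\rangle^2+\langle A_n\psi,\psi\rangle\big).$$
Here $Pf_n\to0$ and $f_n\lesssim\|\psi\|^2\in L_p$, so that $Pf_n^p\to0$. Thus $d_n(b_n)\to0$ in probability. Since $|d_n|\le2$, the first claim follows. The second follows from tightness, taking $A_n=0$. ∎

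### A.2 The Constraint and the Lagrange Multiplier

In this subsection, $\rho=\rho_n$ is deterministic, $\rho\to0$ and $\liminf_n\sqrt n\rho>0$. Write $R$, $M$, $D$ for the quantities evaluated at $\rho$, and put
$$\omega=\rho D+\frac M{n\rho},\qquad \Lambda=n\rho\omega=n\rho^2D+M .$$

**Lemma 2.** *We have $\|\mu_{n,\rho}-\mu_0\|=o_p(1)$ and*
$$\|\mu_{n,\rho}\|^2-\|\mu_0\|^2=-\rho D+\frac2{\sqrt n}\langle g_\rho,\xi_n\rangle+\frac1n\|R\xi_n\|^2+o_p(\omega). \tag{A.5}$$

**Proof.** Let $\Delta=\mu_{n,\rho}-\mu_0$ and $\Delta_0=R(n^{-1/2}\xi_n-\rho\mu_0)$. The first order condition and (A.2) give
$$\Delta-\Delta_0=-R(T_n-T)\Delta-Rr_n(\Delta). \tag{A.6}$$

By (A.1) and dominated convergence,
$$\mathbb E\|R(T_n-T)\|^2\lesssim(n\rho^2)^{-1}|\rho R\Phi|_p^2\to0. \tag{A.7}$$
The self-adjoint operator $R^{1/2}(T_n-T)R^{1/2}$ is similar to $R(T_n-T)$, so its norm is also $o_p(1)$. Write $\|h\|_\rho^2=\langle(T+\rho)h,h\rangle$. With probability going to one, $P_nh^2+\rho\|h\|^2\asymp\|h\|_\rho^2$ for all $h\in\mathcal H$. We work on this event.

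Take the inner product of the first order condition with $\Delta$. The lower bound on the second derivative of the loss gives
$$\|\Delta\|_\rho^2\lesssim\langle n^{-1/2}\xi_n-\rho\mu_0,\Delta\rangle\le\|\Delta_0\|_\rho\|\Delta\|_\rho .$$
Moreover,
$$\mathbb E\|\Delta_0\|_\rho^2=\rho\Big[\frac{\operatorname{tr}(\rho R\Sigma)}{n\rho^2}+\langle\mu_0,\rho R\mu_0\rangle\Big]=o(\rho).$$
Therefore $\|\Delta\|=o_p(1)$ and $P_n\Delta^2=o_p(\rho)$.

Next, use (A.2), the Cauchy–Schwarz inequality and $\sup_x|\Delta(x)|\le\|\Delta\|$. Uniformly in $h$,
$$|\langle Rr_n(\Delta),h\rangle|\lesssim\|\Delta\|(P_n\Delta^2)^{1/2}\|Rh\|_\rho=o_p(1)\,\|\Delta\|\,\langle h,\rho Rh\rangle^{1/2}. \tag{A.8}$$
Equations (A.6)–(A.8) imply $\|\Delta-\Delta_0\|=o_p(1)\|\Delta\|$. Also, $\mathbb E\|\Delta_0\|^2=M/(n\rho)+\rho^2\|R\mu_0\|^2\le\omega$. Hence
$$\|\Delta\|^2=O_p(\omega),\qquad \|\Delta\|^2=\|\Delta_0\|^2+o_p(\omega).$$

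It remains to show that $\langle\mu_0,\Delta-\Delta_0\rangle=o_p(\omega)$. By (A.8) with $h=\mu_0$, the last term of (A.6) contributes $o_p(\sqrt{\omega\rho D})=o_p(\omega)$. For the other term, put $f=R\mu_0$. Then $|f|_\infty^2\le D/\rho$ and $|f|_2^2\lesssim D$, so that $|f|_p^2\lesssim D\rho^{-1+2/p}$. By (A.1),
$$\mathbb E\|(T_n-T)f\|^2\lesssim\rho D\,\frac{\rho^{2/p}}{n\rho^2}=o(\omega).$$
Thus $\langle(T_n-T)f,\Delta\rangle=o_p(\omega)$, as required.

We have shown that $\|\mu_{n,\rho}\|^2=\|\mu_0+\Delta_0\|^2+o_p(\omega)$. Expanding the squared norm of $\mu_0+\Delta_0=TR\mu_0+n^{-1/2}R\xi_n$ gives (A.5). ∎

**Lemma 3.** *If $\Lambda\to\infty$, then*
$$\|\mu_{n,\rho}\|^2-\|\mu_0\|^2=-\rho D+\frac M{n\rho}+o_p(\omega).$$

**Proof.** The linear term in (A.5) has mean zero and variance $\lesssim n^{-1}\langle Tg_\rho,g_\rho\rangle\le D/n$. Since $\omega^2\ge D\Lambda/n$, it is $o_p(\omega)$.

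For the quadratic term, put $A_n=R^2/(n\omega)$. Then $\operatorname{tr}(A_n\Sigma)=M/\Lambda\le1$ and $\|A_n\|\le1/(\rho\Lambda)=O(\sqrt n)$. Since $\|R\Sigma R\|\lesssim\|RTR\|\le1/\rho$,
$$\operatorname{Var}\langle A_nG,G\rangle\le2\operatorname{tr}(A_n\Sigma)\frac{\|R\Sigma R\|}{n\omega}\lesssim\frac1\Lambda\to0 .$$
Apply Lemma 1 with $h=0$ to positive multiples of $A_n$, along subsequences on which $M/\Lambda$ converges. The continuity theorem for Laplace transforms gives $\langle A_n\xi_n,\xi_n\rangle=M/\Lambda+o_p(1)$. Multiply by $\omega$ to conclude. ∎

**Lemma 4.** *Suppose that $\|\mu_0\|=B$ and $\Lambda\to\infty$. Put $x_n=\kappa(\rho)/(n\rho^2)$. Then $\Pr(\hat\rho_n\le\rho)$ tends to one if $\limsup x_n<1$, and to zero if $\liminf x_n>1$.*

**Proof.** The right hand side in Lemma 3 is $\omega[(x_n-1)/(x_n+1)+o_p(1)]$. Apply (A.4). ∎

### A.3 Proof of Theorem 1

Let $\Delta=\mu_n-\mu_0$, so that $\|\Delta\|\le2\bar B$. Put $W_n=\sqrt n(T_n-T)$, which is $O_p(1)$ by (A.1). From $P_n\ell_{\mu_n}\le P_n\ell_{\mu_0}$ and Condition 2,
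$$P_n\Delta^2\lesssim n^{-1/2}\langle\xi_n,\Delta\rangle. \tag{A.9}$$
It follows that $\langle T\Delta,\Delta\rangle=O_p(n^{-1/2})$. Hence $\|\Pi_k\Delta\|=o_p(1)$ for every fixed $k$.

By (A.1) and dominated convergence,
$$\sup_n\mathbb E\big[\|(I-\Pi_k)\xi_n\|^2+\|W_n(I-\Pi_k)\|^2\big]\to0\qquad(k\to\infty).$$
Splitting $\Delta$ into $\Pi_k\Delta$ and $(I-\Pi_k)\Delta$ shows that $\langle\xi_n,\Delta\rangle$, $\|W_n\Delta\|$ and $\langle\mu_0,\Delta\rangle$ are all $o_p(1)$. Then (A.9) gives $\sqrt n\|r_n(\Delta)\|=o_p(1)$. Substituting (A.2) in (3) proves (8).

If $\|\mu_0\|<B$, Lemma 2 and (A.4) give $\Pr(\hat s_n\le s)\to1$ for every $s>0$. This proves Point 1. Point 2 follows from
$$\|\Delta\|^2\le B^2-\|\mu_0\|^2-2\langle\mu_0,\Delta\rangle .$$
The same proof gives (8) and Point 2 for radii $B_n\in[\|\mu_0\|,\bar B]$ that converge to $\|\mu_0\|$. ∎

### A.4 Proof of Theorem 3

The $j$th coordinate of $T^{1/2}g_r$ is $\theta_jt_j^{-1/2}\,t_j^2/(t_j+r)^2$. Since $a<\infty$, the vector $T^{1/2}g_r$ converges as $r\to0$ to a vector of squared norm $a$, and $\langle\mu_0,g_r\rangle\to a$. As $\Sigma\asymp T$, this justifies the definition of $\zeta$ and shows that $0<v^2<\infty$.

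Work along a subsequence on which $M(n^{-1/2})$ is bounded. For $f\in\mathcal H$ and $s>0$, put
$$Q_n(s;f)=n^{-1/2}\|R_{s/\sqrt n}f\|^2,\qquad \zeta_n=\langle\xi_n,g_{1/\sqrt n}\rangle .$$
For fixed $s$, the mean $\mathbb EQ_n(s;G)=M(s/\sqrt n)/s$ is bounded by (A.3). At $\rho=s/\sqrt n$ we have $\sqrt n\omega=O(1)$, $D\to2a$ and $\langle g_\rho,\xi_n\rangle=\zeta_n+o_p(1)$. Therefore, Lemma 2 gives
$$\Gamma_n(s):=\sqrt n\big(\|\mu_{n,s/\sqrt n}\|^2-B^2\big)=Q_n(s;\xi_n)+2\zeta_n-2as+o_p(1). \tag{A.10}$$

Restrict $s$ to the positive rationals, and use the product topology. Every subsequence has a further subsequence along which $Q_n(\cdot;G)$ converges in distribution to a nonnegative, nonincreasing process $Q$. It suffices to show that both pairs in the theorem have the same limit along it.

First we show that $Q_n(\cdot;G)$ is asymptotically independent of $G$. For $h\ne0$, write
$$G=G_h+\frac{\langle G,h\rangle}{\langle\Sigma h,h\rangle}\Sigma h,$$
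where $G_h$ is independent of $\langle G,h\rangle$. The bound $\langle\Sigma h,f\rangle^2\lesssim\langle Tf,f\rangle$ holds for all $f$, so that $\sum_j\langle\Sigma h,e_j\rangle^2/t_j<\infty$. Consequently,
$$\rho\|R_\rho\Sigma h\|^2=\sum_j\frac{\rho t_j}{(t_j+\rho)^2}\,\frac{\langle\Sigma h,e_j\rangle^2}{t_j}\to0 .$$
Thus $Q_n(s;G)=Q_n(s;G_h)+o_p(1)$, and the joint characteristic function factorizes in the limit. Since $h$ is arbitrary, $(G,Q_n(\cdot;G))\to(G,Q)$ with $Q$ independent of $G$.

Now apply Lemma 1 with $A_n=n^{-1/2}\sum_{k\le K}\lambda_kR_{s_k/\sqrt n}^2$, where $\lambda_k\ge0$. The resulting Fourier–Laplace transforms determine the joint law, so $(\xi_n,Q_n(\cdot;\xi_n))\to(G,Q)$. Also,
$$\lim_{r\to0}\limsup_n\mathbb E\big(\zeta_n-\langle\xi_n,g_r\rangle\big)^2=0 .$$
By (A.10), $(\xi_n,\Gamma_n)\to(G,\Gamma)$ in distribution, where $\Gamma(s)=Q(s)+2\zeta-2as$.

The process $\Gamma$ decreases strictly to $-\infty$. Let $S$ be the infimum of the positive rationals at which $\Gamma\le0$. Then $\Gamma(s)>0$ for $s<S$ and $\Gamma(s)<0$ for $s>S$. By (A.4), $\Gamma_n(s)\le0$ if and only if $s\ge\hat s_n$. Passing to an almost surely convergent representation gives $(\xi_n,\hat s_n)\to(G,S)$. Theorem 1 then gives $(U_n,\hat s_n)\to(G-S\mu_0,S)$.

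The same sign argument, applied to $Q_n(s;G')+2\zeta-2as$, gives $(G,S_n)\to(G,S)$. ∎

### A.5 Proof of Theorem 2

We need two more lemmas. The first is where the discreteness of the spectrum enters.

**Lemma 5.** *The function $M$ is bounded if and only if (10) holds. If $\mathcal H$ is infinite dimensional, $M(\rho)$ has no finite limit as $\rho\to0$.*

**Proof.** With $u=t_j/\rho$, the $j$th term of $M$ is $\sigma_j^2u/(1+u)^2$. The fraction is at least $2/9$ on $[1,2]$, and at most $\min\{u,1/u\}$ everywhere. This gives the first claim. Note also that $M(\rho)\le\operatorname{tr}(\Sigma)/\rho$, so that only small $\rho$ matters for boundedness.

Suppose that $M(\rho)\to m_0<\infty$. Then the supremum in (10) is a finite integer $N$, and $t_{j+N}\le t_j/2$ for all $j$. By a diagonal argument, there is a sequence $k\to\infty$ along which, for every $l\in\mathbb Z$,
$$t_{k+l}/t_k\to u_l\in[0,\infty],\qquad \sigma_{k+l}^2\to w_l,$$
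with $w_l\asymp1$. These ratios and their limits are at most $2^{-\lfloor l/N\rfloor}$ for $l\ge0$, and at least $2^{\lfloor|l|/N\rfloor}$ for $l<0$. By dominated convergence, for every $z>0$,
$$m_0=\lim_kM(zt_k)=\sum_{l:\,0<u_l<\infty}\frac{w_lzu_l}{(z+u_l)^2}.$$
The geometric bounds show that the series defines a meromorphic function on $\mathbb C\setminus\{0\}$. It has a double pole at $z=-1$, because $u_0=1$ and the weights are positive. By the identity theorem, it cannot be constant on $(0,\infty)$. This is a contradiction. ∎

The second lemma recovers $M$ from the law of the estimator.

**Lemma 6.** *In the setting of Theorem 3, suppose that $M$ is bounded and that $V_n=aS_n-\zeta$ converges in distribution. Then $M(\rho)$ has a finite limit as $\rho\to0$.*

**Proof.** For $\tau,x>0$, define
$$J_\tau(x)=\Pr\big(\|R_{x/\tau}G\|^2\le\tau\big),$$
which is nondecreasing in $x$.

Fix $y>0$. The event $V_n\le y$ is the event $S_n\le s$, where $s=(y+\zeta)/a$. It is impossible when $s<0$, and $s=0$ has probability zero. When $s>0$, (9) shows that it is equivalent to $\|R_{s/\sqrt n}G'\|^2\le2y\sqrt n$. Conditioning on $x=2ys$,
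$$\Pr(V_n\le y)=\int_0^\infty J_{2y\sqrt n}(x)\,k_y(x)\,dx, \tag{A.11}$$
where $k_y$ is the density of $2y(y+\zeta)/a$:
$$k_y(x)=\frac{a}{2yv\sqrt{2\pi}}\exp\Big\{-\frac{a^2x^2}{8y^2v^2}+\frac{ax}{2v^2}-\frac{y^2}{2v^2}\Big\}.$$

Let $F$ be the limit distribution function of $V_n$, and let $y>0$ be a continuity point. For real $\tau\to\infty$, take $n=\lceil\tau^2/(4y^2)\rceil$ and $y_\tau=\tau/(2\sqrt n)$. Then $y_\tau\to y$, so that $\Pr(V_n\le y_\tau)\to F(y)$ and $k_{y_\tau}\to k_y$ in $L_1(dx)$. Using (A.11) at $y_\tau$,
$$\lim_{\tau\to\infty}\int_0^\infty J_\tau(x)k_y(x)\,dx=F(y). \tag{A.12}$$

By Helly's theorem, every sequence $\tau\to\infty$ has a subsequence along which $J_\tau$ converges pointwise. Let $J$ and $\tilde J$ be two such limits. By (A.12) and the form of $k_y$,
$$\int_0^\infty\big(J(x)-\tilde J(x)\big)e^{ax/(2v^2)}e^{-\lambda x^2}dx=0$$
for a dense set of $\lambda>0$, and hence for all $\lambda>0$. This is a Laplace transform in the variable $x^2$, so $J=\tilde J$ almost everywhere. By monotonicity, $J_\tau(x)\to J(x)$ as $\tau\to\infty$ at every continuity point of $J$.

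Finally, let $q(\rho)=\rho\|R_\rho G\|^2$. Then $\Pr(q(\rho)\le x)=J_{x/\rho}(x)$, which converges for almost every $x$ as $\rho\to0$. A nonnegative Gaussian quadratic form satisfies $\mathbb Eq(\rho)^2\le3M(\rho)^2$, and this is bounded. By dominated convergence,
$$M(\rho)=\int_0^\infty\Pr(q(\rho)>x)\,dx$$
has a finite limit. ∎

We can now prove the theorem. By (A.3), for every fixed $s>0$ the sequence $\kappa(s/\sqrt n)$ has the same upper and lower limits as $\kappa(\rho)$ when $\rho\to0$. Also, $D$ is bounded away from zero near $\rho=0$.

**Point 1.** Suppose that $\kappa$ is bounded near zero. Take any $s_n\to\infty$ with $s_n=o(\sqrt n)$. Lemma 4 at $\rho=s_n/\sqrt n$ gives $\Pr(\hat s_n\le s_n)\to1$. Hence $\hat s_n=O_p(1)$, and $U_n=O_p(1)$ by (8).

Otherwise, there is a subsequence along which $\kappa(s/\sqrt n)\to\infty$ for every $s>0$. Then $M(s/\sqrt n)\to\infty$ too, and Lemma 4 gives $\hat s_n\to\infty$ in probability along it. By Theorem 1, $\langle U_n,h\rangle=-\hat s_n(\langle\mu_0,h\rangle+o_p(1))$ along this subsequence.

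**Points 2 and 4 when $a=\infty$.** Here $D(\rho)\to\infty$, so Lemma 4 applies at $\rho=s/\sqrt n$ for every $s>0$. Under (iii) it gives $\hat s_n\to c$ in probability. Theorem 1 then gives (i) with the stated limit, and (i) implies (ii).

Conversely, suppose that $\langle U_n,h\rangle$ converges in distribution for some $h$ with $\langle\mu_0,h\rangle=1$. By Point 1, $\kappa$ is bounded near zero. If (iii) fails, choose $0<s_1<s_2$ with
$$\liminf_{\rho\to0}\kappa(\rho)<s_1^2<s_2^2<\limsup_{\rho\to0}\kappa(\rho).$$
By Lemma 4, $\Pr(\hat s_n\le s_1)\to1$ along one subsequence, and $\Pr(\hat s_n>s_2)\to1$ along another. By Theorem 1, the limit law is stochastically at least $\langle G,h\rangle-s_1$ and at most $\langle G,h\rangle-s_2$. This is impossible.

**Points 2, 3 and 4 when $a<\infty$.** Since $D(\rho)\to2a$, Lemma 5 shows that (iii) fails. It remains to show that the convergence statements fail too.

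Suppose that (ii) holds. By Point 1, $M$ is bounded, so Theorem 3 applies along the whole sequence. For every $r>0$, the variable $\langle G,g_r\rangle-S_n\langle\mu_0,g_r\rangle$ then converges in distribution as $n\to\infty$. As $r\to0$, its difference from $\zeta-aS_n=-V_n$ tends to zero in probability, uniformly in $n$, because $(S_n)$ is tight. Hence the laws of $V_n$ form a Cauchy sequence in the Prokhorov metric, and they converge. Lemmas 5 and 6 give a contradiction. Thus (ii) fails, and so does (i).

For Point 4, let $\Sigma=\sigma^2T$, and suppose that $\langle U_n,h\rangle$ converges in distribution for one $h$ with $\langle\mu_0,h\rangle=1$. Again $M$ is bounded, and by Theorem 3
$$\langle G,h\rangle-S_n=\big(\langle G,h\rangle-\zeta/a\big)-V_n/a$$
converges in distribution. We have $v^2=\sigma^2a$ and
$$\operatorname{Cov}(\langle G,h\rangle,\zeta)=\sigma^2\lim_{r\to0}\langle h,Tg_r\rangle=\sigma^2 .$$
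The Gaussian variable $\langle G,h\rangle-\zeta/a$ is therefore independent of $(\zeta,G')$, and hence of $V_n$. Its characteristic function has no zeros. Dividing by it shows that $V_n$ converges in distribution, and the same contradiction follows. ∎

### A.6 Proof of the Corollaries

**Corollary 1.** Interior targets are covered by Theorem 1. On the boundary, take $\rho=\epsilon n^{-1/3}$. Then $\Lambda\to\infty$ and
$$\frac{\kappa(\rho)}{n\rho^2}=\frac{\rho M(\rho)}{\epsilon^3D(\rho)}\to0 .$$
Lemma 4 gives $\hat\rho_n=o_p(n^{-1/3})$, and (8) gives the first claim. The other claims follow from Lemma 5 and Point 1 of Theorem 2, whose proof does not use the dimension. Indeed, $\kappa\lesssim M$ near zero, with $\kappa\asymp M$ when $a<\infty$. ∎

**Corollary 2.** Put $k=\rho^{-1/(2\eta)}$ and split the sums in (4) at $j=k$. This gives $M\asymp k$. For $\eta<\gamma<2\eta$, it also gives
$$D\asymp\sum_{j\le k}j^{4\eta-2\gamma-1}+k^{2\eta}\sum_{j>k}j^{2\eta-2\gamma-1}\asymp k^{4\eta-2\gamma}.$$
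Thus $\kappa\asymp k^{1+2\gamma-4\eta}$, and the first two rows follow from Theorem 2.

In the third row, $\kappa(\rho)/(n\rho^2)\asymp n^{-1}\rho^{-(2\gamma+1)/(2\eta)}$. In the fourth, $D\asymp1$ and the ratio is of order $n^{-1}\rho^{-(4\eta+1)/(2\eta)}$. Apply Lemma 4 at a small and at a large constant multiple of the stated rate. In both cases $\hat s_n\to\infty$ in probability, so the last display of the corollary follows from Theorem 1. ∎

**Corollary 3.** At $\rho=s/\sqrt n$ we have $\Lambda\ge M\to\infty$. The ratio of $\rho D$ to $M/(n\rho)$ is $s^2/\kappa(\rho)$, which tends to zero. By Lemma 3,
$$n^{(2\eta-1)/(4\eta)}\big(\|\mu_{n,\rho}\|^2-\|\mu_0\|^2\big)\to m\,s^{-(2\eta+1)/(2\eta)}$$
in probability. By (A.4) with radius $B_n$, $\Pr(\hat s_n\le s)$ tends to one for $s>c$ and to zero for $s<c$. The limit of $U_n$ follows from the last sentence of Section A.3. ∎

## References

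Andrews, D.W.K. (1999) Estimation When a Parameter Is on a Boundary. Econometrica 67, 1341–1383.

Brunel, V.-E. (2025) Asymptotics of Constrained M-Estimation under Convexity. arXiv:2511.04612.

Chatterjee, S. (2014) A New Perspective on Least Squares under Convex Constraint. Annals of Statistics 42, 2340–2381.

Chernoff, H. (1954) On the Distribution of the Likelihood Ratio. Annals of Mathematical Statistics 25, 573–578.

Fang, Z. and A. Santos (2019) Inference on Directionally Differentiable Functions. Review of Economic Studies 86, 377–412.

Gach, F. and B.M. Pötscher (2011) Non-Parametric Maximum Likelihood Density Estimation and Simulation-Based Minimum Distance Estimators. arXiv:1012.3851.

Gander, W. (1981) Least Squares with a Quadratic Constraint. Numerische Mathematik 36, 291–307.

Geyer, C.J. (1994) On the Asymptotics of Constrained M-Estimation. Annals of Statistics 22, 1993–2010.

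Hable, R. (2012) Asymptotic Normality of Support Vector Machine Variants and Other Regularized Kernel Methods. Journal of Multivariate Analysis 106, 92–117.

McLeish, D.L. (1974) Dependent Central Limit Theorems and Invariance Principles. Annals of Probability 2, 620–628.

Nickl, R. (2007) Donsker-Type Theorems for Nonparametric Maximum Likelihood Estimators. Probability Theory and Related Fields 138, 411–449.

Page, S. and S. Grünewälder (2019) Ivanov-Regularised Least-Squares Estimators over Large RKHSs and Their Interpolation Spaces. Journal of Machine Learning Research 20. arXiv:1706.03678.

Rasmussen, C.E. and C.K.I. Williams (2006) Gaussian Processes for Machine Learning. Cambridge, MA: MIT Press.

Sancetta, A. (2016) Inference for Additive Models in the Presence of Possibly Infinite Dimensional Nuisance Parameters. arXiv:1611.02199.

Shang, Z. (2026) On the Instance-Specific Sharp Rates for Constrained Least Squares Estimators in the Sequence Model. arXiv:2611.11959.

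Shapiro, A. (2000) On the Asymptotics of Constrained Local M-Estimators. Annals of Statistics 28, 948–960.

Wei, Y., B. Fang and M.J. Wainwright (2020) From Gauss to Kolmogorov: Localized Measures of Complexity for Ellipses. Electronic Journal of Statistics 14. arXiv:1803.07763.
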